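\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sz}{\mathsf{c}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Power Posteriors of Gaussian Mixtures:\\[4pt]
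Polynomial-Time Mixing at Nearly Optimal Sample Size}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to logarithmic factors, how many observations the Reflected Metropolis-Hastings Random Walk needs in order to have an inverse-polynomial spectral gap on the power posterior of a symmetric two-component Gaussian mixture. In dimension $d$, with the likelihood raised to the power $\beta/n$, the answer is $n\approx\beta+\sqrt{\beta d}$. The earlier guarantee of Mou, Ho, Wainwright, Bartlett and Jordan requires $n\gtrsim d^2+\beta^2d(1+|\theta_0|^2)$. Ours holds for every separation $|\theta_0|$. It covers samples much smaller than the dimension, as well as small constant exponents $\beta/n$. For fixed $\beta$, it also lowers the mixing time bound from $d^{1.5}(d+|\theta_0|^2)^{4.5}$ to $d^{1.25}(d+|\theta_0|^2)$. Conversely, for $|\theta_0|^2\le cd/n$ the spectral gap is at most $Ce^{-c\beta d/n^2}$ for every step size. The proof establishes a Poincar\'e inequality for even functions directly under the empirical posterior.
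\end{abstract}

\section{Introduction}

A power posterior is formed by raising the likelihood to an exponent below one before multiplying it by the prior. It is used as a safeguard against mis-specification, notably in mixture models~\cite{MD,BPY}. Tempering does not make a mixture posterior log-concave, and so the running time of a sampler remains in question.

Mou et al.~\cite{MHWBJ} studied this question for the mixture $\frac12\No(\theta_0,I_d)+\frac12\No(-\theta_0,I_d)$, with $n$ observations, a flat prior and exponent $\beta/n$. They introduced the Reflected Metropolis-Hastings Random Walk (RMRW) algorithm. Their main theorem states that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
n\gtrsim d\big(\beta^2(1+|\theta_0|^2)+d\big)\log\frac{d(1+|\theta_0|)}{\delta}
\quad\Longrightarrow\quad
T(\varepsilon)\lesssim d^{3/2}(d+|\theta_0|^2)^{9/2}\log^{11/2}\frac1\varepsilon ,
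\end{equation}
where $T(\varepsilon)$ is the mixing time. The sample size is chosen so that the empirical posterior lies within a constant factor of its population version. Consequently $n$ must be quadratic in $d$, and the exponent $\beta/n$ must be below $(nd)^{-1/2}$. The conditional mixing bounds of Cheng et al.~\cite{CWZZ} for this model rest on the same comparison.

Recent results for the ordinary posterior also need many observations. Kumar et al.~\cite{KSTZ} give a polynomial-time sampler for $k=o(d)$ components with means drawn from a Gaussian prior, once $n$ is of order $d^3$. Wang, Chen and Chewi~\cite{WCC} study the posterior near a well-separated mode when $n\gg d^2$. Tosh and Dasgupta~\cite{TD} prove lower bounds for a Gibbs sampler on the labels.

A related line of work concerns spin systems. For $\beta=n$, the posterior is the Hubbard--Stratonovich transform of an Ising model on the labels. Such measures satisfy functional inequalities when the interaction has small spectral width (see~\cite{GMP}), and a few outlying eigenvalues can be handled by specially designed algorithms~\cite{KLR}. A fractional exponent destroys this representation. For spiked Wigner matrices on the sphere, Gheissari, Grant and Yu~\cite{GGY} prove fast mixing of the Langevin dynamics from symmetric initializations when the signal is large.

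\subsection{Contributions}

We keep the model, the prior and the algorithm of~\cite{MHWBJ}, and show that the relevant sample size is
\[
N:=\beta+\sqrt{\beta d}.
\]
\begin{itemize}
\item Once $n$ exceeds $N$ by a logarithmic factor, the RMRW algorithm has relaxation time $O(d\sqrt N)$ for every $\theta_0$, and it mixes in polynomial time from a Gaussian start (Theorem~\ref{thm:main}). For fixed $\beta$, about $\sqrt d$ observations replace $d^2$.
\item The threshold is optimal up to logarithmic factors. A power posterior has $n\ge\beta$ by definition, and for $n\ll\sqrt{\beta d/\log d}$ no step size gives a polynomial relaxation time for all $\theta_0$ (Theorem~\ref{thm:lower}).
\item We make no comparison between the empirical and population densities. Instead, we prove a Poincar\'e inequality on each slice orthogonal to $\theta_0$, and show that the random marginal along $\theta_0$ has only bounded barriers on the half-line. The second statement is most delicate at the signal strength where one mode splits into two.
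\end{itemize}

Several ideas in the proof come from earlier work. Slicing along $\theta_0$ and combining conditional with marginal Poincar\'e inequalities is the strategy of~\cite{MHWBJ}. Lemma~\ref{lem:flow} uses the F\"ollmer process, or Polchinski flow~\cite{BBD,MS}, with a form of the trickle-down equation~\cite{AKV}. Lemma~\ref{lem:cavity} is a cavity computation in the manner of Talagrand's work on the perceptron~\cite{Tal}. The monotonicity that we extract from it plays the role of the GHS inequality for ferromagnets~\cite{EMN}. The passage from a Poincar\'e inequality to a spectral gap is a variant, for even functions, of results in~\cite{ALPW,AP}.

\subsection{Organization and notation}

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:geometry} collects the geometric results, and Section~\ref{sec:gap} relates them to the Markov chain. The proofs are in Section~\ref{sec:proofs}, with auxiliary lemmas left to the appendix. Section~\ref{sec:discussion} discusses what remains open.

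\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for $L^p$ norms. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. The variable $g$ is a standard Gaussian independent of everything else, and $\sd$ is the standard deviation. A measure has \emph{Poincar\'e constant} at most $C_P$ if $\var f\le C_P\int|\nabla f|^2$ for all locally Lipschitz $f$.

\section{Problem set-up}\label{sec:setup}

Let $X_1,\dots,X_n$ be i.i.d.\ from $\frac12\No(\theta_0,I_d)+\frac12\No(-\theta_0,I_d)$. We assume throughout that $d\ge2$ and $1\le\beta\le n$. Put $\kappa:=\beta/n$ and $\ell:=\log\cosh$. Under the flat prior, the power posterior is $\pi\propto e^{-U}$, where
\[
U(\theta):=\frac\beta2|\theta|^2-\kappa\sum_{i=1}^n\ell(X_i\cdot\theta).
\]

\paragraph{Coordinates.} Let $s:=|\theta_0|$, $\sigma^2:=1+s^2$ and $m:=d-1$. By rotation, we take $\theta_0=se_1$. Since $U$ does not depend on the signs of the $X_i$, we may also take $X_i\sim\No(\theta_0,I_d)$. Write $X_i=(\sigma x_i,G_i)$, where $x_i=(s+g_i)/\sigma$ and $(g_i,G_i)\sim\No(0,I_d)$. Then $\E x_i^2=1$. Let $G$ be the $n\times m$ matrix with rows $G_i$. For $\theta=(b/\sigma,w)$, set
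\[
y_i:=bx_i+G_i\cdot w,\qquad W(b,w):=\frac\beta2|w|^2-\kappa\sum_i\ell(y_i),\qquad T_i:=\tanh y_i,\qquad B:=\kappa\sum_ix_iT_i .
\]
The conditional law of $w$ given $b$ is the \emph{slice} $\nu_b\propto e^{-W(b,\cdot)}$. Averages under it are written $\av\cdot$, and $\var,\cov,\sd$ refer to it unless indicated otherwise. The marginal density of $b$ is proportional to $e^{-F}$, where
\[
F(b):=\frac{\beta b^2}{2\sigma^2}-\Lambda(b),\qquad \Lambda(b):=\log\E_{w\sim\No(0,I_m/\beta)}\,e^{\kappa\sum_i\ell(y_i)} .
\]
The function $\Lambda$ is even, and differentiation gives
\begin{equation}\label{eq:diff}
\partial_b\av f=\av{\partial_bf}+\cov(f,B),\qquad \Lambda'=\av B,\qquad \Lambda''=\kappa\sum_ix_i^2\av{\ell''(y_i)}+\var B .
\end{equation}

\paragraph{Scales.} Define
\[
\gamma:=\frac m\beta,\qquad R:=1+\sqrt\gamma,\qquad J:=\frac\beta{R^3},\qquad M:=\min(1,b^2+\sqrt\gamma),\qquad \rho^2:=\frac\gamma M .
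\]
The slice $\nu_b$ will turn out to have radius of order $\rho$ and effective curvature of order $\beta M$. Since $M\ge\min(1,\sqrt\gamma)\ge\sqrt\gamma/R$, we have
\begin{equation}\label{eq:scales}
N\asymp\beta R,\qquad 1+\rho\asymp R\le2\sqrt m,\qquad M\ge\beta^{-1/2},\qquad \rho^2\le\sqrt\gamma\,R\le MR^2 .
\end{equation}

\section{Polynomial-time mixing and its threshold}\label{sec:main}

\subsection{The RMRW algorithm}

The algorithm of~\cite{MHWBJ} has a step size $\eta>0$. From the state $\theta$, it draws $Y\sim\No(\theta,\eta I_d)$ and multiplies $Y$ by a uniformly random sign to obtain $Z$. It moves to $Z$ with probability $\min(1,e^{U(\theta)-U(Z)})$, and otherwise stays at $\theta$. The resulting kernel $\mathcal T$ is reversible with respect to $\pi$. We write
\[
\mathcal E(f):=\frac12\iint(f(\theta)-f(\theta'))^2\,\mathcal T(\theta,d\theta')\,\pi(d\theta),\qquad \gap(\mathcal T):=\inf_f\frac{\mathcal E(f)}{\var_\pi f}.
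\]
The mixing time $T(\varepsilon)$ is the first time at which the law of the chain is within $\varepsilon$ of $\pi$ in total variation.

\subsection{Bounds on the mixing time and the spectral gap}

\begin{theorem}[Mixing time of the RMRW algorithm]\label{thm:main}
There are universal constants $C_1,C_2$ with the following property. Let $\theta_0\in\R^d$ and $\delta\in(0,1)$ be arbitrary, and suppose that
\begin{equation}\label{eq:n}
n\ge C_1\Big\{\beta\Big(\log\frac2\delta+\frac{\log n}d\Big)+\sqrt{\beta d}\,\log\frac{2nd}\delta\Big\}.
\end{equation}
Take $\eta=1/(\beta d)$. Then, with probability at least $1-\delta$, we have $1/\gap(\mathcal T)\le C_2\,d\sqrt N$, and for all $\varepsilon\in(0,1)$,
\[
T(\varepsilon)\le C_2\,d\sqrt N\times
\begin{cases}
\beta\big(d+|\theta_0|^2+\log\frac1\varepsilon\big)&\text{if the initial law is }\No(0,I_d),\\[2pt]
N+\beta|\theta_0|^2+\log\frac1\varepsilon&\text{if the initial law is }\No(0,I_d/\beta).
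\end{cases}
\]
\end{theorem}

Neither the step size nor condition~\eqref{eq:n} involves $\theta_0$, and~\eqref{eq:n} is implied by the condition in~\eqref{eq:old}. For fixed $\delta$, it allows a small constant exponent $\beta/n$ whenever $Cd\log^2(nd)\le n\le e^d$.

The first initialization is the one used in~\cite{MHWBJ}. For fixed $\beta$ it gives $T(\varepsilon)\lesssim d^{5/4}(d+|\theta_0|^2+\log\frac1\varepsilon)$, and the second replaces the $d$ in the bracket by $\sqrt d$. We compare with~\eqref{eq:old} at fixed $\beta$ because some dependence on $\beta$ cannot be avoided. Indeed, after $t$ steps the state is one of $2\cdot3^t$ signed sums of the initial point and the increments. From the start $\No(0,I_d)$ its density is therefore at most $3^t$, whereas $\pi$ concentrates near $\pm\theta_0$ as $\beta\to\infty$.

\begin{theorem}[Small gap below the threshold]\label{thm:lower}
Suppose that $n\ge2$ and $|\theta_0|^2\le cd/n$. With probability at least $1-2e^{-cd}$,
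\[
\sup_{\eta>0}\,\gap(\mathcal T)\le C\exp\big(-c\,\beta d/n^2\big).
\]
\end{theorem}

Hence a gap of size $d^{-O(1)}$ for all $\theta_0$ requires $n\gtrsim\beta+\sqrt{\beta d/\log d}$. Theorem~\ref{thm:lower} concerns the gap, and thus the worst initial law. It is not a lower bound for the two Gaussian starts.

\subsection{Geometric intuition}

The following remarks are heuristic. Along the direction of one observation, $U$ resembles $\beta t^2/2-\kappa\sqrt d\,|t|$. This is a double well of depth $\beta d/(2n^2)$. When $n\ll\sqrt{\beta d}$ there are $n$ deep double wells in nearly orthogonal directions, and the reflection bridges only one of them.

When $n\gg\sqrt{\beta d}$ the wells are shallow. The Hessian of $U$ may still be very negative near the hyperplanes $X_i\cdot\theta=0$, but their neighborhoods carry little mass. When $\beta\gg d$, sampling noise also makes the slices non-convex within distance $(d/n)^{1/4}$ of the origin. Volume pushes their mass out to distance $(d/\beta)^{1/4}$, which is larger when $n\gg\beta$.

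Finally, the marginal along $\theta_0$ splits into two modes at a certain signal strength. There $F$ is quartic at the origin, and a perturbation with small second derivative could still create extra wells. We therefore need to control $F$ to second order as a function of $b^2$.

\subsection{Proof sketch}

The reflection takes care of odd functions, so the main task is the following inequality.

\begin{theorem}\label{thm:even}
Under condition~\eqref{eq:n}, with probability at least $1-\delta$, every bounded Lipschitz $f$ with $f(-\theta)=f(\theta)$ satisfies
\[
\var_\pi f\le\frac{C\sqrt N}\beta\int|\nabla f|^2\,d\pi .
\]
\end{theorem}

\paragraph{Step 1:} We bound the Poincar\'e constant of every slice (Proposition~\ref{prop:slice}).

\paragraph{Step 2:} We show that $\E F$ decreases and then increases on the relevant part of the half-line, up to a small error (Proposition~\ref{prop:mean}). The fluctuations of $F$ add only a bounded barrier (Proposition~\ref{prop:fluct}).

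\paragraph{Step 3:} We combine the marginal and conditional inequalities into Theorem~\ref{thm:even}, and convert it into a spectral gap (Proposition~\ref{prop:transfer}).

\paragraph{Conventions on constants.} Except in Section~\ref{sec:lower}, we assume~\eqref{eq:n}. Put $L:=\log(2nd/\delta)$. We use a small constant $\epsilon_0$ and a large constant $A$. They are chosen after all other constants except $C_1$, which is chosen last, and $c,C$ never depend on them. By~\eqref{eq:scales} and~\eqref{eq:n}, a large $C_1$ ensures that
\begin{equation}\label{eq:small}
\kappa R\le\epsilon_0,\qquad (\kappa\rho)^2\le\frac1{AL},\qquad n\ge ARL,\qquad n+m\le nR,\qquad \kappa R\log\frac8\delta\le1 .
\end{equation}
With $\alpha:=(d+AL)/n$, it also makes $\alpha/\gamma$ as small as we wish. We call an event \emph{typical} if it fails with probability at most $Ce^{-cAL}$. A random variable with $L^2$ norm at most $(nd)^C$ contributes at most $\delta(nd)^{-100}$ to an expectation on the complement of a typical event. We call such contributions \emph{negligible}; they are smaller than every error term below.

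\section{Geometric results and Poincar\'e inequalities}\label{sec:geometry}

\subsection{General structural results}

The three lemmas of this subsection are deterministic, and are proved in Section~\ref{sec:struct}. The first says that a log-convex tilt of a Gaussian cannot concentrate near a hyperplane.

\begin{lemma}\label{lem:anti}
Let $w$ have density proportional to $e^{\phi(w)-|w|^2/(2t)}$, with $\phi$ convex and Lipschitz. Let $\zeta=a\cdot w$ with $a\ne0$, and put $\varsigma=\sqrt t\,|a|$. Then, for every $u\in\R$,
\[
\av{\ell''(u+\zeta)}\le\min(1,1/\varsigma),\qquad \av{\zeta^2\ell''(u+\zeta)}\le C\big(\varsigma+\av{\zeta^2}/\varsigma\big).
\]
\end{lemma}

In particular, $\av{\ell''(y_i)}\le\chi_i:=\min(1,\sqrt\beta/|G_i|)$ on every slice. The next lemma turns this averaged control of the curvature into a Poincar\'e inequality.

\begin{lemma}\label{lem:flow}
Suppose that $\kappa\beta^{-1/2}\big\|\sum_iG_iG_i^\top/|G_i|\big\|\le1/4$. For $h\in\R^n$, consider the measure proportional to $\exp\big(\kappa\sum_i\ell(h_i+G_i\cdot w)-\beta|w|^2/2\big)$. Its Poincar\'e constant is at most $4/\beta$, and the Hessian $H$ of its log-normalizer with respect to $h$ satisfies
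\[
0\preceq H\preceq2\kappa\diag\big(\av{\ell''(h_i+G_i\cdot w)}\big).
\]
\end{lemma}

For the marginal we use a weighted Hardy inequality, perturbed in the manner of Holley and Stroock.

\begin{lemma}\label{lem:hardy}
Let $\mu\propto e^{-F}$ be a probability measure on $[0,\infty)$ with $F\in C^1$, and let $b_0\ge0$. Let $\lambda>0$ be Lipschitz, non-decreasing on $[0,b_0]$ and constant on $[b_0,\infty)$. Define
\[
D:=\int_0^\infty\big(1/\lambda(b)-\sgn(b-b_0)F'(b)\big)_+\,db .
\]
Then $\var_\mu f\le4e^D\int\lambda^2(f')^2\,d\mu$ for every bounded, locally Lipschitz $f$.
\end{lemma}

\subsection{Poincar\'e inequalities for the slices}

Let $W_0:=\E W$ and $\sq:=\min(1,b^2+|w|^2)$. The next two results also hold, with the same proofs, if one or two observations are deleted from all sums while $\kappa,\beta,W_0$ are kept fixed.

\begin{lemma}\label{lem:data}
The following events are typical.
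\begin{enumerate}
\item[(a)] We have $\|G\|^2\le C(n+m)$, $\ \sum_i|G_i|\le Cn\sqrt m$, $\ |x|^2\le2n$, $\ \sum_i|x_i|\ge n/2$, and
\[
\Big\|\sum_i\frac{G_iG_i^\top}{|G_i|}\Big\|\le\frac{C(n+m)}{\sqrt m},\qquad \sum_ix_i^2\chi_i\le\frac{Cn}R .
\]
If $n<m$, then also $\max_i\chi_i\le C/R$.
\item[(b)] If $\gamma$ is at most a given constant, then $n\ge m$ and, for all $(b,w)$,
\[
\|\nabla^2(W-W_0)(b,w)\|\le\epsilon_0\beta(\sq+\sqrt\gamma),\qquad |\nabla_wW(b,0)|\le\epsilon_0\beta\sqrt\gamma\,\min(1,|b|).
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:slice}
On the events of Lemma~\ref{lem:data}, the following hold for all $b\ge0$.
\begin{enumerate}
\item[(a)] The slice $\nu_b$ has Poincar\'e constant at most $C_P:=C/(\beta M)=C\rho^2/m$.
\item[(b)] We have $\av{e^{c|w|^2/\rho^2}}\le2$ and $\tr\cov(w)\ge c\rho^2$.
\item[(c)] We have $\Lambda''(b)\le C\beta R/(R+b)^2$, $\ \var B\le C\beta M/(R+b)$ and $|\partial_b\av T|^2\le Cn/R$.
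\item[(d)] We have $\Lambda(0)\le C\beta R$ and $\beta(1/2-CR/b)\le\Lambda'(b)\le2\beta$.
\end{enumerate}
\end{proposition}

\noindent The proofs are in Appendix~\ref{app:data} and Section~\ref{sec:slice}, respectively.

\subsection{The marginal along the signal}

Proposition~\ref{prop:slice} controls $F$ when $b\gg R$ or $\sigma^2\ll R$. In the remaining range, we first average over the data. Define
\[
\ell_v(u):=\E\,\ell(u+\sqrt v\,g),\qquad \sL(\tau,v):=\E\,\ell_v(\sqrt\tau\,x_1),\qquad h(\tau):=\frac1\beta\frac d{d\tau}\E F(\sqrt\tau).
\]
Subscripts on $\sL$ denote partial derivatives. Let $\av\cdot_k$ and $\sd_k$ refer to the slice at $b=\sqrt\tau$ with the first $k$ observations deleted.

\begin{lemma}\label{lem:cavity}
With the derivatives of $\sL$ evaluated at $(\tau,|w|^2)$, we have
\begin{align*}
\Big|h(\tau)-\frac1{2\sigma^2}+\E\av{\sL_\tau}_1\Big|&\le C\kappa M,\\
h'(\tau)&\ge-\E\av{\sL_{\tau\tau}}_1-\E\Big(\sqrt\beta\,\sd_2(\sL_\tau)+\frac{C\kappa}R\Big)^2-\frac{C\kappa}{R^2}.
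\end{align*}
\end{lemma}

\noindent We prove this lemma in Appendix~\ref{app:cavity}. In the next two statements, the constants may depend on $K$ and $c_0$, which will later be given universal values.

\begin{proposition}\label{prop:mean}
For each $K\ge1$ there is $K'$ such that the inequality
\begin{equation}\label{eq:drift}
\sgn(b-b_0)\,\E F'(b)\ge b\big(cJ|b^2-b_0^2|-C\sqrt J\big),\qquad 0\le b\le KR,
\end{equation}
holds (a) with $b_0=KR$ if $\sigma^2\ge K'R$, and (b) with some $b_0\in[0,KR]$ if $\sigma^2\le KR$.
\end{proposition}

\begin{proposition}\label{prop:fluct}
Suppose that $\sigma^2\ge c_0R$ and that~\eqref{eq:drift} holds. With probability at least $1-\delta/2$,
\[
\int_0^{KR}\big(J^{1/4}-\sgn(b-b_0)F'(b)\big)_+\,db\le C .
\]
\end{proposition}

\noindent These propositions are proved in Sections~\ref{sec:mean} and~\ref{sec:fluct}.

\section{Bounds on the RMRW spectral gap}\label{sec:gap}

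The last ingredient holds for every data set. Its proof is in Section~\ref{sec:transfer}.

\begin{proposition}\label{prop:transfer}
Suppose that $\var_\pi f\le C_{\rm e}\int|\nabla f|^2d\pi$ for all even, bounded, Lipschitz $f$, and let $\eta=1/(\beta d)$. Then $\mathcal T$ is positive semidefinite on $L^2(\pi)$, and $1/\gap(\mathcal T)\le C(1+\beta d\,C_{\rm e})$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We use three standard facts about a probability measure $\nu\propto e^{-W}$ on $\R^m$ with smooth $W$.
\begin{enumerate}
\item[(P1)] If $\av{\|\nabla^2f\|_F^2+\nabla f^\top\nabla^2W\nabla f}\ge a\av{|\nabla f|^2}$ for some $a>0$ and all $f\in C_c^\infty$, then $\nu$ has Poincar\'e constant at most $1/a$~\cite[Section~4.8]{BGL}.
\item[(P2)] If the Poincar\'e constant is at most $C_P$, then $\|f-\av f\|_p\le Cp\sqrt{C_P}\,\|\nabla f\|_p$ for $p\ge2$. (Apply the inequality to the signed $(p/2)$-th power of $f$ minus its median.) The same holds for $\nu\otimes\nu$.
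\item[(P3)] In the same setting, $\av{e^{f-\av f}}\le3$ whenever $f$ is $C_P^{-1/2}$-Lipschitz~\cite[Proposition~4.1]{BL}.
\end{enumerate}

\subsection{Proofs of the geometric results}

\subsubsection{Proofs of Lemmas~\ref{lem:anti}--\ref{lem:hardy}}\label{sec:struct}

\paragraph{Lemma~\ref{lem:anti}.} Integrals of log-convex functions are log-convex. Thus the density $p$ of $\zeta$ is $e^{-z^2/(2\varsigma^2)}$ times a log-convex function, and
\[
p(z+r)+p(z-r)\ge2p(z)e^{-r^2/(2\varsigma^2)} .
\]
Integrating over $r\ge0$ gives $p\le(2\pi\varsigma^2)^{-1/2}$. Integrating over $0\le r\le\varsigma$ shows that the event $\{|\zeta-z|\le\varsigma\}$ has probability at least $\varsigma p(z)$. On this event $z^2\le2\zeta^2+2\varsigma^2$, so $z^2p(z)\le2(\av{\zeta^2}+\varsigma^2)/\varsigma$. Both claims follow, since $0\le\ell''\le1$ and $\int\ell''=2$.\qed

\paragraph{Lemma~\ref{lem:flow}.} For $0\le t\le1/\beta$, let $\phi_t(h):=\log\E_{w\sim\No(0,tI)}\exp\big(\kappa\sum_i\ell(h_i+G_i\cdot w)\big)$. This function is convex in $h$, and its derivatives of positive order are bounded. Put
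\[
H_t:=\nabla^2\phi_t,\qquad p(t):=\sup_h\|G^\top H_t(h)G\|,\qquad P(t):=\int_0^tp .
\]
The heat equation gives $\partial_t\phi_t=\frac12\tr(G^\top H_tG)+\frac12|G^\top\nabla\phi_t|^2$.

Fix $t$ and $h$. Let $(w_r)_{r\le t}$ start at $0$, with standard Brownian noise and drift $G^\top\nabla\phi_{t-r}(h+Gw_r)$. This is the Doob transform of Brownian motion by $e^{\phi_{t-r}(h+Gw)}$. Hence $w_t$ has density proportional to $\exp(\phi_0(h+Gw)-|w|^2/(2t))$. Write $\tilde H_r:=H_{t-r}(h+Gw_r)$. Differentiating the heat equation twice and applying It\^o's formula, we obtain
\[
-\frac d{dr}\E\tilde H_r=\E\big[\tilde H_rGG^\top\tilde H_r\big]\preceq p(t-r)\,\E\tilde H_r .
\]
The inequality holds because $\tilde H_r\succeq0$ and $\|\tilde H_r^{1/2}GG^\top\tilde H_r^{1/2}\|=\|G^\top\tilde H_rG\|$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:gron}
H_t(h)\preceq e^{P(t)}\kappa\diag\big(\E\,\ell''(h_i+G_i\cdot w_t)\big).
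\end{equation}
Lemma~\ref{lem:anti} now gives $p(t)e^{-P(t)}\le\kappa t^{-1/2}\|\sum_iG_iG_i^\top/|G_i|\|$. Integrating up to $t=1/\beta$ yields $1-e^{-P(1/\beta)}\le1/2$, that is, $e^{P(1/\beta)}\le2$. With~\eqref{eq:gron}, this proves the Hessian bound.

Take $t=1/\beta$. The drift at time $r$ is $p(t-r)$-Lipschitz, so the stochastic flow from time $r$ to time $t$ is $2$-Lipschitz. For smooth compactly supported $f$, the function $f_r(z):=\E[f(w_t)\mid w_r=z]$ therefore satisfies $\E|\nabla f_r(w_r)|^2\le4\E|\nabla f(w_t)|^2$. It\^o's isometry gives
\[
\var f(w_t)=\int_0^t\E|\nabla f_r(w_r)|^2\,dr\le\frac4\beta\,\E|\nabla f(w_t)|^2,
\]
as claimed.\qed

\paragraph{Lemma~\ref{lem:hardy}.} Let $e(b)$ be the integrand in $D$, and set $\tilde F(b):=F(b)+|\int_{b_0}^be|$. Then $0\le\tilde F-F\le D$ and $\lambda\sgn(b-b_0)\tilde F'\ge1$. We may assume that $f(b_0)=0$. Integrate by parts on each side of $b_0$. The boundary terms and the term containing $\lambda'$ are non-positive, so
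\[
\int f^2e^{-\tilde F}\le\int f^2\lambda\sgn(b-b_0)\tilde F'e^{-\tilde F}\le2\int|ff'|\,\lambda e^{-\tilde F}.
\]
Apply the Cauchy--Schwarz inequality, and replace $\tilde F$ by $F$ at the cost of a factor $e^D$.\qed

\subsubsection{Proof of Proposition~\ref{prop:slice}}\label{sec:slice}

We begin with (d). The function $w\mapsto\kappa\sum_i|G_i\cdot w|$ has mean at most $C\sqrt{\beta m}$ under $\No(0,I/\beta)$. Its squared Lipschitz constant is at most $\kappa^2n\|G\|^2\le C\beta^2R$. Gaussian concentration gives $\Lambda(0)\le C\beta R$. Jensen's inequality and $\ell(y)\ge|y|-1$ give $\Lambda(b)\ge\beta(b/2-1)$, and the lower bound on $\Lambda'$ follows by convexity. The upper bound holds because $|B|\le\kappa\sum_i|x_i|\le2\beta$.

Next, part (b) follows from the two estimates
\begin{equation}\label{eq:virial}
w\cdot\nabla_wW\ge c\beta M|w|^2-Cm,\qquad \av{\Delta_wW}\le Cm\beta M .
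\end{equation}
Indeed, integration by parts gives $(m+2k)\av{|w|^{2k}}=\av{|w|^{2k}\,w\cdot\nabla_wW}$. The first estimate then yields $\av{|w|^{2k+2}}\le C\rho^2(k+1)\av{|w|^{2k}}$, and hence the exponential moment. The second yields the trace bound, because
\[
m^2=\av{(w-\av w)\cdot\nabla_wW}^2\le\tr\cov(w)\,\av{\Delta_wW}.
\]
Finally, put $\zeta_i:=G_i\cdot w$. Since $y^2\ell''(y)$ is bounded,
\begin{equation}\label{eq:outer}
b^2\sum_ix_i^2\av{\ell''(y_i)}\le Cn+2\sum_i\av{\zeta_i^2\ell''(y_i)} .
\end{equation}
We now distinguish two cases, with $\gamma_1\ge1$ a large universal constant.

\paragraph{Case 1: $\gamma\ge\gamma_1$.} Here $M=1$. The quantity in the hypothesis of Lemma~\ref{lem:flow} is at most $C(\gamma^{-1/2}+\kappa\sqrt\gamma)\le1/4$, which gives (a). We have $\Delta_wW\le m\beta$ and
\begin{equation}\label{eq:crude}
w\cdot\nabla_wW\ge\beta|w|^2-\frac{\beta\|G\|}{\sqrt n}|w|\ge\frac\beta2|w|^2-\frac{\beta\|G\|^2}{2n}.
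\end{equation}
Since $\beta\le\min(m,n)$, this proves~\eqref{eq:virial}.

Let $H$ be the Hessian in Lemma~\ref{lem:flow} at $h=bx$. Then $\var B\le\Lambda''=x^\top Hx\le2\kappa\sum_ix_i^2\chi_i\le C\beta/R$. Also $\kappa\,\partial_b\av T=Hx$ and $|Hx|^2\le2\kappa\,x^\top Hx$, so $|\partial_b\av T|^2\le Cn/R$.

It remains to show that $\Lambda''\le C\beta R/b^2$. The identity $\av{\nabla_wW}=0$ reads $\av w=G^\top\av T/n$, so $|\av w|^2\le CR$. With $\varsigma_i:=|G_i|/\sqrt\beta$, part (a) gives $\var\zeta_i\le4\varsigma_i^2$. By Lemma~\ref{lem:anti},
\[
\sum_i\av{\zeta_i^2\ell''(y_i)}\le C\sum_i\Big(\varsigma_i+\frac{(G_i\cdot\av w)^2}{\varsigma_i}\Big)\le Cn\sqrt\gamma+\frac{C(n+m)}{\sqrt\gamma}|\av w|^2\le CnR .
\]
Together with~\eqref{eq:outer} and the bound on $H$, this completes (c).

\paragraph{Case 2: $\gamma\le\gamma_1$.} Here $R\asymp1$, $\|G\|^2\le Cn$, and both $\sqrt\gamma$ and $\rho^2$ are at most $CM$. We have
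\[
\nabla_w^2W_0=\beta\,\E[T_1^2G_1G_1^\top],\qquad \partial_b\nabla_wW_0=\beta\,\E[T_1^2x_1G_1].
\]
Both have norm at most $C\beta\sq$. The first is at least $c\beta\sq I$, because for each unit vector $e$ the events $T_1^2\ge c\sq$ and $|e\cdot G_1|\ge c$ hold together with probability at least $c$. By Lemma~\ref{lem:data}(b),
\begin{equation}\label{eq:hess}
\beta(c\sq-\epsilon_0\sqrt\gamma)I\preceq\nabla_w^2W\preceq\beta(C\sq+\epsilon_0\sqrt\gamma)I,\qquad |\nabla_wB|\le C\beta(\sq+\sqrt\gamma).
\end{equation}

If $b^2\ge\sqrt\gamma$, then $\nabla_w^2W\succeq c\beta MI$, and (P1) gives (a). Otherwise, put $r^2:=\sqrt\gamma$ and $\xi(w):=kw/(r^2+|w|^2)$, where $k$ is a small constant. Expanding $\av{|\nabla\psi+\psi\xi|^2}\ge0$ gives the Hardy inequality
\[
\av{|\nabla\psi|^2}\ge\big\langle\psi^2\,(\operatorname{div}\xi-\xi\cdot\nabla_wW-|\xi|^2)\big\rangle .
\]
Using $1\le m=\beta r^4$, $b\le r$, $\min(r^2,|w|^2)\le C\sq$, Lemma~\ref{lem:data}(b) and~\eqref{eq:hess}, we find
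\[
\operatorname{div}\xi\ge k\beta(r^2-C\sq),\qquad \xi\cdot\nabla_wW\le k\beta(C\sq+2\epsilon_0r^2),\qquad |\xi|^2\le Ck^2\beta\sq .
\]
Apply the Hardy inequality to each $\psi=\partial_jf$, and add the lower bound in~\eqref{eq:hess}. For small $k$, the terms in $\sq$ have a non-negative sum. So (P1) applies with $a=(k-3\epsilon_0)\beta r^2\ge c\beta M$, which proves (a).

Integrating~\eqref{eq:hess} along the segment from $0$ to $w$ gives
\[
w\cdot\nabla_wW\ge\beta(c\sq-\epsilon_0\sqrt\gamma)|w|^2-\epsilon_0\beta\sqrt{\gamma M}\,|w| .
\]
Moreover $\sq|w|^2\ge M|w|^2/2-\gamma$, as one sees by comparing $b^2+|w|^2$ with $\sqrt\gamma$. This proves the first estimate in~\eqref{eq:virial}, and so the exponential moment. In particular $\av{\sq^2}\le CM^2$. Now~\eqref{eq:hess} gives the second estimate in~\eqref{eq:virial}, and with (a) it gives $\var B\le C\beta M$. By~\eqref{eq:diff}, it follows that $\Lambda''\le C\beta$ and
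\[
|\partial_b\av T|\le|x|+\|G\|\sqrt{C_P\var B}\le C\sqrt n .
\]
For $b\ge1$ we have $M=1$, and (a) gives $\var B\le C\kappa\sum_ix_i^2\av{\ell''(y_i)}$. The right side of~\eqref{eq:outer} is at most $Cn+2\|G\|^2\av{|w|^2}\le Cn$. Hence $\var B\le\Lambda''\le C\beta/b^2$, which completes (c).\qed

\subsubsection{Proof of Proposition~\ref{prop:mean}}\label{sec:mean}

For a smooth even function $\varphi$ with bounded derivatives, the first two $\tau$-derivatives of $\E\varphi(\sqrt\tau x_1)$ are $\mathcal A\varphi''$ and $\mathcal B\varphi^{(4)}$, where
\begin{equation}\label{eq:AB}
\mathcal A\psi:=\frac12\E\Big[x_1^2\int_0^1\psi(t\sqrt\tau x_1)\,dt\Big],\qquad
\mathcal B\psi:=\frac14\E\Big[x_1^4\int_0^1\!\!\int_0^1t^2\psi(tt'\sqrt\tau x_1)\,dt\,dt'\Big].
\end{equation}
Both are integrals against positive measures of bounded mass. Since $\ell''$ is integrable and has bounded derivatives, $|\ell_v^{(j)}|\le C(1+v)^{(1-j)/2}$ for each fixed $j\ge1$. Also $\partial_v\ell_v=\ell_v''/2$. In particular, the derivatives of $\sL$ used below are bounded.

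Define $\sj(u,v):=-\ell_v'''(u)/u$, a continuous function on $\R\times[0,\infty)$. If $p_v$ is the $\No(0,v)$ density, then
\[
\sj(u,v)=e^{-u^2/(2v)}\int_0^\infty|\ell'''(y)|\,\frac{2\sinh(uy/v)}u\,p_v(y)\,dy,\qquad \sj(u,0)=\frac{2\tanh u}{u\cosh^2u}.
\]
Thus $\sj>0$ everywhere, and $\sj(u,v)\ge cv^{-3/2}e^{-u^2/(2v)}$ for $v\ge1$. Since $\E F'(b)=2\beta b\,h(b^2)$, it suffices to find $\tau_0=b_0^2$ such that
\begin{equation}\label{eq:goal}
\sgn(\tau-\tau_0)\,\beta h(\tau)\ge cJ|\tau-\tau_0|-C\sqrt J,\qquad 0\le\tau\le\bar\tau:=K^2R^2 .
\end{equation}
Atypical data contribute negligibly in Lemma~\ref{lem:cavity}. We may therefore apply Lemma~\ref{lem:data} and Proposition~\ref{prop:slice} to the slices that appear there.

\paragraph{Part (a).} We have $\ell_v''(u)\ge c(1+v)^{-1/2}$ for $u^2\le1+v$, so $\sL_\tau\ge c(1+\tau+v)^{-1/2}$. Since $\av{|w|^2}_1\le CR^2$, Lemma~\ref{lem:cavity} gives $h\le1/(2K'R)-c/R+C\epsilon_0/R$. For large $K'$, this proves~\eqref{eq:goal} with $\tau_0=\bar\tau$.

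\paragraph{Part (b) for $\gamma\ge\gamma_0$.} Here $\gamma_0$ is a large constant depending on $K$. By Proposition~\ref{prop:slice} and (P2), we have $|w|^2\asymp R^2$ outside a set of measure $Cm^{-2}\le CR^{-4}$. The function
\[
-\sL_{\tau\tau}=\frac14\E\Big[x_1^4\int_0^1t^2\,\sj(t\sqrt\tau x_1,v)\,dt\Big]
\]
is positive, and is at least $cR^{-3}$ when $v\asymp R^2$. Moreover $|\nabla_w\sL_\tau(\tau,|w|^2)|\le C/(1+|w|^2)$, so $\beta\sd_2(\sL_\tau)^2\le CR^{-4}$. Lemma~\ref{lem:cavity} gives
\[
h'\ge cR^{-3}-CR^{-4}-C\epsilon_0R^{-3}\ge cR^{-3}/2 .
\]
Hence~\eqref{eq:goal} holds with $\tau_0$ the zero of $h$, or an endpoint if there is no zero.

\paragraph{Part (b) for $\gamma\le\gamma_0$.} Now $R$, $s$ and $\bar\tau$ are bounded, $J\asymp\beta$, and $\rho^2\le CM$. The two main terms in the bound on $h'$ can have the same order, so we must compute their constants. Define
\[
\sQ(\tau,v):=\E\tanh^2(\sqrt\tau x_1+\sqrt v\,g)=1-2\sL_v,\qquad \sV(v):=v\,\sQ(\tau,v).
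\]
Then $w\cdot\nabla_wW_0=\beta\sV(|w|^2)$ and $|\sV''|\le C$. Gaussian integration by parts gives
\[
\sV'(v)=\tfrac12\E\big[(1+g^2)\tanh^2(\sqrt\tau x_1+\sqrt v\,g)\big]\asymp\min(1,\tau+v)\asymp\sQ .
\]
Both $\sV'$ and $\sQ$ are of order $M$ when $v\asymp\rho^2$. Thus the equation $\sV(v_*)=\gamma$ has a unique solution $v_*=v_*(\tau)$, and $v_*\asymp\rho^2$.

\emph{Reduction to a deterministic curve.} Write $v:=|w|^2$, $S:=w\cdot\nabla_wW$ and $\upsilon:=\epsilon_0+m^{-1/2}$. Integration by parts gives $\av S=m$ and $\cov(S,v)=2\av v$. The difference $S-\beta\sV(v)$ vanishes at $w=0$. By Lemma~\ref{lem:data}(b), its gradient is at most $C\epsilon_0\beta M\rho(1+|w|/\rho)^3$. Hence $\av{\sV(v)}=\gamma(1+O(\epsilon_0))$. By Proposition~\ref{prop:slice} and (P2), we also have $\av v\asymp\rho^2$ and $\|v-\av v\|_4\le C\rho^2m^{-1/2}$. It follows that
\[
\|v-v_*\|_4\le C\upsilon\rho^2 .
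\]
The Poincar\'e inequality now gives
\[
\sd\big(S-\beta\sV'(v_*)v\big)\le C\upsilon\sqrt m,\qquad
\sd\big(\sL_\tau(\tau,v)-\sL_{\tau v}(\tau,v_*)v\big)\le C\upsilon\rho^4m^{-1/2}.
\]
The first bound and $\cov(S,v)=2\av v$ imply $\beta\sV'(v_*)\var v=2v_*+O(\upsilon\rho^2)$. With the second, we obtain
\[
\beta\var\sL_\tau(\tau,v)=\frac{2v_*\sL_{\tau v}(\tau,v_*)^2}{\sV'(v_*)}+O\Big(\frac{\upsilon\rho^2}M\Big).
\]
Let $h_0(\tau):=1/(2\sigma^2)-\sL_\tau(\tau,v_*(\tau))$. Implicit differentiation gives $v_*'=-v_*\sQ_\tau/\sV'=2v_*\sL_{\tau v}/\sV'$, and so $h_0'=-\sL_{\tau\tau}-2v_*\sL_{\tau v}^2/\sV'$. Since $\rho^2m^{-1/2}\le C\beta^{-1/2}$, Lemma~\ref{lem:cavity} yields
\begin{equation}\label{eq:h0}
|h-h_0|\le C\big(\epsilon_0M+\beta^{-1/2}\big),\qquad h'\ge h_0'-C\big(\epsilon_0+\beta^{-1/2}/M\big).
\end{equation}

\emph{Analysis of the curve.} Put $t:=\tau/\sigma^2$, $\mu:=s\sqrt t$ and $r:=t+v_*$. Then $y:=\sqrt\tau x_1+\sqrt{v_*}\,g$ has law $\No(\mu,r)$, so $\sL=\ell_r(\mu)$ and $\sQ=1-\ell_r''(\mu)$. Differentiating $\sL$ at fixed $v$ gives
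\[
2\sigma^2h_0=\sQ-s^2\sP,\qquad\text{where }\ \sP:=\ell_r'(\mu)/\mu\asymp1 .
\]
Along the curve, $d\sQ/d\tau=\sQ_\tau\sQ/\sV'\ge c$. Here we used $\sQ_\tau=\frac12\E[x_1^2\,\sj(\sqrt\tau x_1,v_*)]$ and the positivity of $\sj$ on compact sets.

The function $\sP$ decreases in $\mu$, since $\ell_r'$ is concave on $[0,\infty)$. It also decreases in $r$, since $\partial_r\sP=-\sj/2$. Next, $\sigma^2\sQ_\tau=s^2\sj(\mu,r)/2+\sQ_v$ and $\sV'=\sQ+v_*\sQ_v$, so
\[
\frac{dr}{dt}=\frac{\sQ-s^2v_*\sj(\mu,r)/2}{\sV'} .
\]
Gaussian integration by parts and $\E[y\ell''(y)]\ge0$ give
\[
v_*\sj(\mu,r)\le r\,\sj(\mu,r)=\ell_r''(\mu)-\E[y\ell''(y)]/\mu\le\ell_r''(\mu)\le\sP .
\]
Therefore, wherever $s^2\sP\le2\sQ$, the variance $r$ is non-decreasing along the curve and $h_0'\ge c$. At such points $M\ge cs^2$. Wherever $s^2\sP>2\sQ$, we have $h_0\le-c(s^2+M)$.

\emph{Conclusion.} By~\eqref{eq:h0}, we always have $h\ge c\tau-C(s^2+\beta^{-1/2})$. Let $N_0$ be a large constant. If $\beta s^4\le N_0$, this inequality is~\eqref{eq:goal} with $\tau_0=0$.

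If $\beta s^4>N_0$, then~\eqref{eq:h0} shows that at every $\tau$, either $h'\ge c$ or $h\le-cs^2$. Thus $\{h>-cs^2\}$ is empty or an interval ending at $\bar\tau$, and $h'\ge c$ on it. Let $\tau_0$ be the first point at which $h\ge0$, or $\bar\tau$ if there is none. Then $h\ge c(\tau-\tau_0)$ to the right of $\tau_0$, and $h\le-c\min(s^2,\tau_0-\tau)$ to the left. The general lower bound on $h$ gives $\tau_0\le Cs^2$, and~\eqref{eq:goal} follows.\qed

\subsubsection{Proof of Proposition~\ref{prop:fluct}}\label{sec:fluct}

Let $\nabla_\Xi$ denote the gradient with respect to the standard Gaussian array $\Xi=(g_i,G_i)_{i\le n}$. We first show that, on the typical event $\mathcal G$ of Lemma~\ref{lem:data},
\begin{equation}\label{eq:grad}
|\nabla_\Xi\Lambda'(b)|^2\le C\kappa\Big(\frac{\beta b^2}{R^2}+\sqrt{\frac\beta R}\Big)=C\kappa R\,\big(Jb^2+\sqrt J\big).
\end{equation}
Write $\dot T=T-\av T$, and define $\dot w,\dot B$ similarly. The gradients of $\Lambda$ in $(g_i)$ and in $G$ are $\kappa b\av T/\sigma$ and $\kappa\av{Tw^\top}$. By~\eqref{eq:diff}, those of $\Lambda'$ are
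\[
\frac\kappa\sigma\,\partial_b\big(b\av T\big)\qquad\text{and}\qquad
\kappa\,\partial_b\big(\av T\av w^\top\big)+\kappa\big(x_i\cov(\ell''(y_i),w)\big)_{i\le n}+\kappa\av{\dot B\,\dot T\dot w^\top}.
\]
At $b=0$, symmetry gives $\av T=0$ and $\av w=0$. Proposition~\ref{prop:slice} gives $|\partial_b\av T|^2\le Cn/R$ and $|\partial_b\av w|^2\le C_P\var B\le C/R$. Since $\sigma^2\ge c_0R$, the first two of the four terms have squared norm at most $C\kappa\beta b^2/R^2$. The third has squared norm at most $\kappa^2C_P\sum_ix_i^2\chi_i\le C\kappa/(MR)$.

For the fourth, let $\chi:=\max_i\chi_i$ and let $Q$ be an $n\times m$ matrix with $\|Q\|_F=1$. The gradient of $\dot T^\top Q\dot w$ in $w$ is $Q^\top\dot T+G^\top\diag(\ell''(y_i))Q\dot w$. The Poincar\'e inequality gives $\|\cov T\|\le C_P\|G\|^2\chi$. Cauchy--Schwarz and (P2) give $\av{\ell''(y_i)^2(Q_i\cdot\dot w)^2}\le C\sqrt\chi\,C_P|Q_i|^2$ for each row $Q_i$. Hence $\var(\dot T^\top Q\dot w)\le CC_P^2\|G\|^2\sqrt\chi$. By duality,
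\[
\kappa^2\|\av{\dot B\,\dot T\dot w^\top}\|_F^2\le C\kappa^2\var(B)\,C_P^2\|G\|^2\sqrt\chi\le\frac{C\kappa}{MR}\cdot\frac{n+m}n\sqrt\chi\le\frac{C\kappa}{M\sqrt R}.
\]
The last step is immediate if $n\ge m$. If $n<m$, it uses $n+m\le nR$ and $\chi\le C/R$. Since $1/M\le\sqrt\beta$, this proves~\eqref{eq:grad}.

We now use the Maurey--Pisier interpolation~\cite{Pis}. Let $\Xi'$ be an independent copy of $\Xi$, and put $\Xi_\phi:=\Xi\sin\phi+\Xi'\cos\phi$. Then
\[
F'(b)-\E F'(b)=-\E_{\Xi'}\int_0^{\pi/2}\nabla_\Xi\Lambda'(b)(\Xi_\phi)\cdot\partial_\phi\Xi_\phi\,d\phi=:Y_1(b)+Y_2(b),
\]
where $Y_1$ collects the part with $\Xi_\phi\in\mathcal G$. For each $\phi$, the arrays $\Xi_\phi$ and $\partial_\phi\Xi_\phi$ are independent and standard Gaussian. Therefore $\|Y_1(b)\|_p^2\le Cp\kappa R(Jb^2+\sqrt J)$ for $p\ge2$.

Inequality~\eqref{eq:crude} holds for all data, and gives $\av{|w|^2}\le2\gamma+\|G\|^2/n$. Also $|T_i|\le1$ and $|B|\le\sum_i|x_i|$. Thus $\nabla_\Xi\Lambda'(b)$ has $L^2$ norm at most $(nd)^C$ for $b\le KR$, and $\E|Y_2(b)|$ is negligible. By Markov's inequality, $\int_0^{KR}|Y_2|\le1$ with probability at least $1-\delta/4$.

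Substitute $z=J^{1/4}b$ and $z_0=J^{1/4}b_0$. By~\eqref{eq:drift}, it remains to bound
\[
I:=\int_0^{J^{1/4}KR}\big(1+Cz+J^{-1/4}|Y_1|-cz|z^2-z_0^2|\big)_+\,dz .
\]
Take $p=\log(8/\delta)$, so that $p\kappa R\le1$ by~\eqref{eq:small}. For $z\le1$, the integrand has $L^p$ norm at most $C$. For $z\ge1$, it equals $z(Z_z-c|z^2-z_0^2|)_+$ with $Z_z\ge0$ and $\|Z_z\|_{3p}\le C$. Since $(Z-t)_+\le\min(Z,Z^3/t^2)$, its $L^p$ norm is at most $Cz\min(1,|z^2-z_0^2|^{-2})$. Minkowski's inequality gives $\|I\|_p\le C$. Hence $I\le eC$ with probability at least $1-\delta/8$.\qed

\subsubsection{Proof of Theorem~\ref{thm:even}}

We work on the event of Lemma~\ref{lem:data}, intersected where needed with that of Proposition~\ref{prop:fluct}. This has probability at least $1-\delta$. We claim that Lemma~\ref{lem:hardy} applies to $F$ with
\begin{equation}\label{eq:lambda}
D\le C\qquad\text{and}\qquad \lambda(b)^2\le C\sqrt{R/\beta}\,\min(\sigma^2,R+b).
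\end{equation}
Using Proposition~\ref{prop:slice}, choose $c_0$ so that $\Lambda''\le\beta/(2c_0R)$, and $K\ge64$ so that $\Lambda'\ge\beta/4$ on $[KR,\infty)$. Take $K'\ge8K$ as in Proposition~\ref{prop:mean}(a). Enlarge it so that $\Lambda''(b)\le\beta/(2\sigma^2)$ whenever $\sigma^2\ge K'R$ and $b\ge\sigma^2/8$.

\paragraph{Case 1: $\sigma^2\le c_0R$.} Here $F'(b)\ge\beta b/(2\sigma^2)$. Take $b_0=0$ and $\lambda^2=\sigma^2/\beta$, so that $D\le1$.

\paragraph{Case 2: $c_0R\le\sigma^2\le K'R$.} Apply Propositions~\ref{prop:mean}(b) and~\ref{prop:fluct} with $4K'$ in place of $K$, and take $\lambda^2=J^{-1/2}=R\sqrt{R/\beta}$. The interval $[0,4K'R]$ contributes at most $C$ to $D$. Beyond it, $F'\ge2\beta\ge1/\lambda$.

\paragraph{Case 3: $\sigma^2\ge K'R$.} We have $F'\le-\beta/8$ on $[KR,\sigma^2/8]$ and $F''\ge\beta/(2\sigma^2)$ beyond that interval. So $F'$ has a unique zero $b_0$ in $[KR,\infty)$, and $b_0\le2\sigma^2$. Take $\lambda(b)^2=(R+\min(b,b_0))\sqrt{R/\beta}$. Since $1/\lambda\le J^{1/4}$, Propositions~\ref{prop:mean}(a) and~\ref{prop:fluct} show that $[0,KR]$ contributes at most $C$ to $D$. The interval $[KR,\sigma^2/8]$ contributes nothing, because $1/\lambda\le\beta/8$ there. On the rest, $\lambda^2\ge\sigma^2/(8\beta)$ and $\sgn(b-b_0)F'\ge\beta|b-b_0|/(2\sigma^2)$, so the contribution is at most $16$.

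\medskip
This proves~\eqref{eq:lambda}. Let $f$ be even, and let $\bar f(b):=\av f$ be its average on the slice at $b$. Then $\bar f$ is even. By~\eqref{eq:diff} and Proposition~\ref{prop:slice},
\[
\bar f'(b)^2\le2\big(\sigma^{-2}+C_P\var B\big)\av{|\nabla f|^2}\le\frac{C\av{|\nabla f|^2}}{\min(\sigma^2,R+b)},\qquad b\ge0 .
\]
Lemma~\ref{lem:hardy} and~\eqref{eq:lambda} give $\var_\pi\bar f\le C\sqrt{R/\beta}\int|\nabla f|^2d\pi$. The variance on each slice is at most $C\beta^{-1/2}\av{|\nabla f|^2}$, because $M\ge\beta^{-1/2}$. The law of total variance and $\sqrt{R/\beta}\asymp\sqrt N/\beta$ complete the proof.\qed

\subsection{Proofs of the mixing bounds}

\subsubsection{Proof of Proposition~\ref{prop:transfer}}\label{sec:transfer}

Let $\mathcal P$ be the Metropolis kernel without the reflection. We have $U(\theta+z)\le U(\theta)+z\cdot\nabla U(\theta)+\beta|z|^2/2$. Restricting to $z\cdot\nabla U(\theta)\le0$ and using Jensen's inequality, as in~\cite{ALPW}, shows that the acceptance probability is at least $e^{-1/2}/2>0.3$ at every state.

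Since $U$ is even, $\mathcal T$ preserves the orthogonal subspaces of even and odd functions. On odd functions it is multiplication by the rejection probability, which lies in $[0,0.7]$. On even functions it equals $\mathcal P$. The operator $\mathcal P$ is positive semidefinite, because $\min(\pi(\theta),\pi(\theta'))$ and the Gaussian proposal density are positive semidefinite kernels~\cite{Bax}. By density and scaling, it remains to bound $\var_\pi f$ for even continuous $f$ with values in $[0,1]$.

Let $r:=\sqrt\eta/2$. Suppose that $|\theta-\theta'|\le r$ and $\pi(\theta)\ge\pi(\theta')$. The two proposal laws are within $0.2$ in total variation. Each proposed point is accepted from $\theta'$ with at least the probability that it is from $\theta$. Thus $\mathcal P(\theta,\cdot)$ and $\mathcal P(\theta',\cdot)$ share mass at least $0.1$, and
\[
|f(\theta)-f(\theta')|\le\psi(\theta)+\psi(\theta'),\qquad\text{where }\ \psi(\theta):=10\int|f(\theta)-f(z)|\,\mathcal P(\theta,dz).
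\]
Note that $\int\psi^2d\pi\le200\,\mathcal E(f)$.

Following the idea of~\cite{AP}, we apply the Poincar\'e inequality to a regularization of $f$. Set
\[
S_t:=\{f-\psi>t\},\qquad \tilde f(\theta):=\int_0^1\big(1-\operatorname{dist}(\theta,S_t)/r\big)_+\,dt .
\]
The integrand is even and $r^{-1}$-Lipschitz in $\theta$. It equals $1$ for $t<f(\theta)-\psi(\theta)$ and $0$ for $t>f(\theta)+\psi(\theta)$. Its gradient vanishes almost everywhere on the set where it takes one of these two values. Hence $|\tilde f-f|\le\psi$, and $|\nabla\tilde f|\le2\psi/r$ almost everywhere. We conclude that
\[
\var_\pi f\le2(1+4C_{\rm e}/r^2)\int\psi^2d\pi\le C(1+\beta d\,C_{\rm e})\,\mathcal E(f),
\]
as required.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:even} and Proposition~\ref{prop:transfer} give the bound on the gap. Since $\mathcal T$ is positive semidefinite, an initial law with density at most $e^a$ relative to $\pi$ is within $\exp(a/2-t\gap(\mathcal T))$ of $\pi$ after $t$ steps.

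Because $\ell\ge0$, Proposition~\ref{prop:slice}(d) shows that the density of $\No(0,I_d/\beta)$ relative to $\pi$ is at most
\[
\E_g\,e^{\Lambda(\sigma g/\sqrt\beta)}\le2\exp\big(C\beta R+2\beta\sigma^2\big).
\]
This gives the second mixing bound. For the first, condition $\No(0,I_d)$ on the event $|\theta|^2\le r^2:=2d+3\log(2/\varepsilon)$. This changes the initial law by at most $\varepsilon/2$ in total variation. The conditioned law has density at most $2e^{\beta r^2/2}$ relative to $\No(0,I_d/\beta)$. Since $N\le2\beta d$, the bound follows.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Put $\Delta:=\beta d/n^2$. The gap is at most $2$, so we may assume that $\Delta$ exceeds a large constant. Since $\beta\le n$, we have $n/d\le1/\Delta$. Let $X$ be the $n\times d$ data matrix and $Q:=d(XX^\top)^{-1}$. The singular values of a standard Gaussian $n\times d$ matrix are within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$~\cite[Corollary~5.35]{Ver}, and $\|\E X\|=s\sqrt n$. Hence, for a small constant $\epsilon_1\le0.1$, we have $\|Q-I\|\le\epsilon_1$ and $\max_i|X_i|^2\le1.1d$ with probability at least $1-2e^{-cd}$.

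In this proof, $\av\cdot$ denotes the average under $\pi$. The vector $z:=(n/d)X\theta$ has density proportional to
\[
\exp\Big(-\frac\Delta2z^\top Qz+\kappa\sum_i\ell(dz_i/n)\Big),\qquad\text{and}\qquad 0\le\Delta|z_i|-\kappa\ell(dz_i/n)\le\log2 .
\]
The component of $\theta$ in $\ker X$ is an independent $\No(0,I_{d-n}/\beta)$ vector.

\paragraph{A bottleneck.} Let $u_i:=\sum_{j\ne i}Q_{ij}z_j$. Up to a factor $2$, the conditional density of $z_i$ given the other coordinates is proportional to $e^{\Delta\phi}$, where $\phi(t)=|t|-Q_{ii}t^2/2-u_it$. On $[-1/4,1/4]$ we have $\phi\le(1+|u_i|)/4$. On one of the intervals $\pm[3/4,1]$ we have $\phi\ge0.44+3|u_i|/4$. Therefore
\begin{equation}\label{eq:neck}
\pi(|z_i|\le1/4)\le Ce^{-\Delta/6}\qquad\text{for every }i.
\end{equation}

\paragraph{Mass on both sides.} Integration by parts gives $\Delta\av{z^\top Qz}\le n+\Delta\sum_i\av{|z_i|}$, so $\av{|z|^2}\le Cn$. Since $|u|\le2\epsilon_1|z|$, there is an index $i$ for which $|u_i|\le C\epsilon_1$ with $\pi$-probability at least $1/2$. Condition on values of the other coordinates for which this holds. Given the more likely sign of $z_i$, the mean of $|z_i|$ is at most $C$, and the mean of $e^{-2\Delta|u_iz_i|}$ equals the odds of the less likely sign. By Jensen's inequality, these odds are at least $e^{-C\epsilon_1\Delta}$. Fix $j\ne i$ and let $S:=\{z_iz_j>0\}$. We obtain
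\[
\min\big(\pi(S),\pi(S^c)\big)\ge\tfrac14e^{-C\epsilon_1\Delta}.
\]

\paragraph{The flow.} The reflection preserves $S$. Suppose first that $\beta\eta\le1$. The Gaussian increments of $z_i$ and $z_j$ then have variance at most $1.1/\Delta$. To leave $S$, one of these coordinates must start in $[-1/4,1/4]$ or move by at least $1/4$. With~\eqref{eq:neck}, this gives $\mathcal E(\mathbf 1_S)\le Ce^{-\Delta/36}$.

Suppose next that $\beta\eta>1$. The stationary acceptance probability is at most
\[
\E_{\xi\sim\No(0,\eta I_d)}\int\sqrt{\pi(\theta)\pi(\theta+\xi)}\,d\theta\le(1+\beta\eta/4)^{-(d-n)/2}\le e^{-\Delta/36}.
\]
Here we computed the Gaussian factor on $\ker X$, bounded the other factor by one, and used $\Delta\le d$.

In both cases, $\gap(\mathcal T)\le\mathcal E(\mathbf 1_S)/(\pi(S)\pi(S^c))\le Ce^{-\Delta/36+C\epsilon_1\Delta}$. Choosing $\epsilon_1$ small completes the proof.\qed

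\section{Discussion}\label{sec:discussion}

We have shown that $\beta+\sqrt{\beta d}$ is, up to logarithmic factors, the sample size at which the RMRW algorithm acquires an inverse-polynomial spectral gap for every separation. We have not shown that the polynomials in Theorem~\ref{thm:main} are optimal.

The theorem requires $\beta/n$ to be below a small constant, so it does not cover the ordinary posterior. When $\theta_0=0$ and $\beta=n$, the labels follow a Hopfield model at unit temperature. For $n$ proportional to $d$, this model is predicted to be in a spin glass phase~\cite{AGS}. We therefore expect that the theorem cannot hold for all exponents up to one, but we have no proof. Finding the largest admissible exponent, and the corresponding threshold for more than two components, are natural next questions.

\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:data}}\label{app:data}

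We use two standard inequalities. First, if $V_1,\dots,V_k\in\R^d$ are i.i.d.\ with sub-Gaussian norm $O(1)$, then with probability at least $1-2e^{-t}$~\cite[Theorem~5.39 and Remark~5.40]{Ver},
\begin{equation}\label{eq:cov}
\Big\|\sum_{i\le k}\big(V_iV_i^\top-\E V_iV_i^\top\big)\Big\|\le C\big(\sqrt{k(d+t)}+d+t\big).
\end{equation}
Second, let $P_n$ be the empirical measure of $n$ draws from $P$, and consider a class of sets with VC dimension at most $V\le n$. For $t\ge1$, with probability at least $1-e^{-t}$, every set $S$ in the class satisfies~\cite[Theorem~5.1]{BBL}
\begin{equation}\label{eq:vc}
|P_n(S)-P(S)|\le C\big(\sqrt{P(S)\,a}+a\big),\qquad a:=\big(V\log(en/V)+t\big)/n .
\end{equation}

\paragraph{Part (a).} Recall that $n\ge ARL$. The first four bounds follow from Gaussian concentration and~\eqref{eq:cov}, since $\E|x_1|\ge\max(s,\sqrt{2/\pi})/\sigma\ge0.6$. For a unit vector $e$,
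\[
\frac{m^{1/4}|e\cdot G_i|}{|G_i|^{1/2}}\le\frac12\Big(|e\cdot G_i|+\frac{\sqrt m\,|e\cdot G_i|}{|G_i|}\Big).
\]
Hence $m^{1/4}G_i/|G_i|^{1/2}$ has sub-Gaussian norm $O(1)$, and~\eqref{eq:cov} with $t=n$ gives the fifth bound.

Next, $\E\chi_1\le C/R$. This follows from $\E|G_1|^{-1}\le Cm^{-1/2}$ when $m\ge2$, and from $R\le2$ when $m=1$. By convexity and independence,
\[
\E e^{cx_1^2\chi_1}\le1+\E\chi_1\,\E\big(e^{cx_1^2}-1\big)\le1+C/R .
\]
So the sixth bound fails with probability at most $e^{-n/R}$. Finally, if $n<m$, then $\min_i|G_i|\ge\sqrt m/2$ except with probability $ne^{-cm}$.

\paragraph{Part (b).} Since $\gamma$ is bounded, $\alpha$ is as small as we wish, and in particular $n\ge m$. Let $V_i:=(x_i,G_i)$ and $z:=(b,w)$. The $V_i$ have sub-Gaussian norm $O(1)$. For a unit vector $e$,
\[
\beta^{-1}e^\top\nabla^2(W-W_0)\,e=-(P_n-P)(e\cdot V)^2+(P_n-P)\big[\tanh^2(z\cdot V)(e\cdot V)^2\big].
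\]
By~\eqref{eq:cov}, the first term is typically $O(\sqrt\alpha)$, uniformly in $e$.

In the second, truncate $(e\cdot V)^2$ at $t_0:=C\log(1/\alpha)$, chosen so that $P((e\cdot V)^2>t_0)\le\alpha^2$. The truncated function has mean at most $C\sq$. It is the integral over $(t_1,t_2)\in[0,1]\times[0,t_0]$ of the indicator of
\[
\{\tanh^2(z\cdot V)>t_1\}\cap\{(e\cdot V)^2>t_2\}.
\]
These sets are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(d)$. Apply~\eqref{eq:vc} with $t=AL$, so that $a\le C\alpha\log(1/\alpha)$. By Cauchy--Schwarz, the truncated deviation is at most $C(\sqrt{t_0a\sq}+t_0a)$, for all $z$ and $e$.

The truncation changes the mean by at most $C\alpha$. By~\eqref{eq:vc} again, for every $e$ it affects at most $k:=\lceil Cn\alpha\log(1/\alpha)\rceil$ observations. By~\eqref{eq:cov} and a union bound over index sets of size $k$, these contribute at most $C(d+AL+k\log(3n/k))/n\le C\alpha\log^2(1/\alpha)$. In total,
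\[
\beta^{-1}\|\nabla^2(W-W_0)\|\le C\big(\sqrt\alpha+\sqrt{\alpha\sq}\,\log(1/\alpha)\big)\le C\big(\sqrt\alpha+\alpha^{1/4}\sq\big)\le\epsilon_0(\sqrt\gamma+\sq).
\]
Deleting two observations while keeping $W_0$ fixed adds an error $O(1/n)$, which is absorbed in $C\sqrt\alpha$.

For the gradient, take $b>0$, condition on $x$, and order the observations by $|x_i|$. We can write $\tanh(bx_i)=\min(1,b)\,a_i\phi_i$ with $(\phi_i)$ a monotone sequence in $[0,1]$. Here $a_i=x_i$ if $b\le1$, and $a_i=\sgn x_i$ if $b>1$. Summation by parts gives
\[
|\nabla_wW(b,0)|\le2\kappa\min(1,b)\max_k\Big|\sum_{i\le k}a_iG_i\Big| .
\]
For both choices of $(a_i)$, L\'evy's maximal inequality shows that the maximum is typically at most $C\sqrt{n(m+AL)}\le Cn\sqrt\alpha$. This proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}

Fix $b$, and let $\nu$ be a slice with one or two observations deleted that satisfies Proposition~\ref{prop:slice}(a) and~(b). Until the last step, $\av\cdot$ refers to $\nu$, and $\E$ averages over independent vectors $\xi,\xi'\sim\No(0,I_m)$, which stand for the deleted rows of $G$. Put
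\[
\se:=\kappa\rho,\qquad \varpi(\zeta):=(1+|\zeta|/\rho)^2e^{\kappa|\zeta|}.
\]
The function $\ell$ varies on the unit scale, whereas $\xi\cdot w$ has scale $\rho$. We measure functions in a weak norm that records the resulting cancellation. Say that $\varphi:\R\to\R$ has \emph{size} $a$ if
\[
|\varphi|\le aR^4\varpi\qquad\text{and}\qquad \varphi=\sum_{j=0}^4\rho^j\varphi_j^{(j)}\ \text{ for some smooth }\varphi_j\text{ with }|\varphi_j|\le a\varpi .
\]

\begin{lemma}\label{lem:kernel}
Let $\varphi,\tilde\varphi$ have size $1$, and let $Y$ be a function of $\xi$. Then
\begin{enumerate}
\item[(i)] $\E\av{\varphi(\xi\cdot w)}^2\le C$;
\item[(ii)] $\var\big(\E[Y\varphi(\xi\cdot w)]\big)\le C\,\E[Y^2]/m$;
\item[(iii)] $\E\cov\big(\varphi(\xi\cdot w),\tilde\varphi(\xi'\cdot w)\big)^2\le C/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w,w'$ be independent draws from $\nu$, and let $\Gamma$ be the Gram matrix of $(w/\rho,w'/\rho)$. The kernel $k:=\E[\varphi(\xi\cdot w)\varphi(\xi\cdot w')]$ is a function of $\Gamma$. The mean $\Gamma_0$ of $\Gamma$ has eigenvalues $(\av{|w|^2}\pm|\av w|^2)/\rho^2\asymp1$. By (P2), $\|\Gamma-\Gamma_0\|_p\le C_pm^{-1/2}$ for each fixed $p$.

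On a ball of small constant radius around $\Gamma_0$, write $k$ as an integral against the $\No(0,\Gamma)$ density, and move the derivatives from the $\varphi_j$ onto this density. This shows that $k$ and its first two derivatives in $\Gamma$ are bounded on the ball. Outside it, we use
\[
|k|\le CR^8(1+\tr\Gamma)^2e^{C\se^2\tr\Gamma}.
\]
By Proposition~\ref{prop:slice}(b) and~\eqref{eq:scales}, the right side has $L^4$ norm at most $Cm^4$. The complement of the ball has probability at most $C_pm^{-p}$ for every fixed $p$. Taylor's theorem therefore gives
\[
k=k(\Gamma_0)+\nabla k(\Gamma_0)\cdot(\Gamma-\Gamma_0)+r,\qquad \|r\|_2\le C/m .
\]
Averaging proves (i).

Now center $k$ in each of its two variables. This removes the terms that depend on only one of $w,w'$. The centered kernel is
\[
\dot k=a_0\,\rho^{-2}(w-\av w)\cdot(w'-\av w)+\dot r,\qquad |a_0|\le C,\quad\|\dot r\|_2\le C/m .
\]
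Since $\|\cov w\|\le C\rho^2/m$, the kernel $\dot k$ has operator norm at most $C/m$ and Hilbert--Schmidt norm at most $Cm^{-1/2}$ on $L^2(\nu)$. It is the kernel of $\mathcal S\mathcal S^*$, where $\mathcal SY$ is the centered version of $w\mapsto\E[Y\varphi(\xi\cdot w)]$. This gives (ii). The left side of (iii) is the Hilbert--Schmidt inner product of the centered kernels of $\varphi$ and $\tilde\varphi$.
\end{proof}

\paragraph{The weight of one observation.} For $u\in\R$, let
\[
\vartheta(u,\zeta):=\kappa\big(\ell(u+\zeta)-\ell_{\rho^2}(u)\big),\qquad f:=e^\vartheta .
\]
We claim that, uniformly in $u$ and for $0\le j\le4$, as functions of $\zeta$,
\begin{equation}\label{eq:size}
\partial_u^j(f-1)\ \text{ has size }C\se R^{-j},\qquad \partial_u^j(f-1-\vartheta)\ \text{ has size }C\se^2R^{-j}.
\end{equation}
Indeed, $|\vartheta|\le\se+\kappa|\zeta|$, and $|\partial_u^j\vartheta|\le C\min(1,\se+\kappa|\zeta|)$ for $j\ge1$. Hence the two functions in~\eqref{eq:size} are bounded by $C\se\varpi$ and $C\se^2\varpi$. This verifies the first requirement in the definition of size, and also the second when $\rho\le1$.

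When $\rho>1$, put $\mathcal D:=\partial_u-\partial_\zeta$. This operator annihilates $\ell(u+\zeta)$, so $|\mathcal D^i\vartheta|\le C\se\rho^{-i}$ for $i\ge1$. Thus $|\mathcal D^i(f-1)|\le C\se\rho^{-i}\varpi$ and $|\mathcal D^i(f-1-\vartheta)|\le C\se^2\rho^{-i}\varpi$. Expanding $\partial_u^j=(\mathcal D+\partial_\zeta)^j$ proves~\eqref{eq:size}.

From now on, $\zeta=\xi\cdot w$. Let $Z(u):=\av f$ and $\omega:=f/Z$. We always have $|Z'|\le2\kappa Z$ and $|\partial_u\omega|\le2\kappa\omega$, where $2\kappa\le1/R$. By Lemma~\ref{lem:kernel}(i),
\begin{equation}\label{eq:Z}
\|\partial_u^j(Z-1)\|_2\le C\se R^{-j},\qquad 0\le j\le4 .
\end{equation}
Call $\xi$ \emph{regular} if
\[
\kappa\av{|\xi\cdot w|}\le1,\qquad \kappa|\xi|\sqrt{C_P}\le1,\qquad \kappa\min(1,\sqrt\beta/|\xi|)\le CR^{-2}.
\]
By Gaussian concentration, the first two conditions fail with probability at most $2e^{-c/\se^2}$. The third always holds if $m\le n$, since then $\kappa R^2\le4$. If $m>n$, it fails with probability at most $e^{-cm}$. By~\eqref{eq:small}, regularity is typical.

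For regular $\xi$, Jensen's inequality and (P3) give $Z\asymp1$. Lemma~\ref{lem:anti}, applied to the measure $\omega\nu$, gives $|Z''|\le CR^{-2}$. Therefore
\begin{equation}\label{eq:invZ}
|\partial_u^j(1/Z)|\le CR^{-j},\qquad 0\le j\le2 .
\end{equation}
Irregular vectors contribute negligibly below. To see this, note that the $u$-derivatives of $f$, $1/Z$ and $\omega$ are bounded by constant multiples of these functions. Moreover $f^{\pm1}\le e^{1+\kappa|\zeta|}$ and $1/Z\le\av{1/f}$, and Proposition~\ref{prop:slice}(b) gives $\E\av{e^{16\kappa|\zeta|}}\le4$.

\paragraph{Adding one observation.} We have
\[
\E\log\av{e^{\kappa\ell(u+\zeta)}}-\kappa\av{\ell_{|w|^2}(u)}=\E\av{f-1-\vartheta}+\E[\log Z-(Z-1)].
\]
For $1\le j\le4$, the $j$-th derivative of $\log Z-(Z-1)$ is $Z^{(j)}(1-Z)/Z$ plus a combination of products of at least two factors $Z^{(i)}/Z$, of total order $j$. In each product, at most two factors have $i\ge2$. Bound two factors, including these, in $L^2$ by~\eqref{eq:Z}, and bound the others by $1/R$. With~\eqref{eq:size} and Lemma~\ref{lem:kernel}(i) for the first term, this gives
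\begin{equation}\label{eq:one}
\Big|\partial_u^j\,\E\log\av{e^{\kappa\ell(u+\zeta)}}-\kappa\av{\ell^{(j)}_{|w|^2}(u)}\Big|\le C\se^2R^{-j},\qquad 1\le j\le4 .
\end{equation}

\paragraph{Adding two observations.} Define $\tilde f,\tilde Z,\tilde\omega$ in the same way from $(u',\xi')$, and set
\[
\sz:=\cov(\omega,\tilde\omega)=\frac{\cov(f-1,\tilde f-1)}{Z\tilde Z},\qquad \sz_{jk}:=\partial_u^j\partial_{u'}^k\sz .
\]
Then $\log\av{f\tilde f}=\log Z+\log\tilde Z+\log(1+\sz)$, and only the last term has mixed derivatives. On the event that $\xi$ and $\xi'$ are regular, Jensen's inequality gives $1+\sz\ge c$. By Lemma~\ref{lem:kernel}(iii),~\eqref{eq:size} and~\eqref{eq:invZ}, the $L^2$ norm of $\sz_{jk}$ on this event is at most $C\se^2m^{-1/2}R^{-j-k}$ for $j,k\le2$. For $j,k\le1$ with $j+k\ge1$, we also have $|\sz_{jk}|\le R^{-j-k}(1+\sz)$, since $1+\sz=\av{\omega\tilde\omega}$.

The derivative $\partial_u^2\partial_{u'}^2[\log(1+\sz)-\sz]$ is $-\sz\,\sz_{22}/(1+\sz)$ plus a combination of products of at least two factors $\sz_{jk}/(1+\sz)$, of total order $(2,2)$. At most two factors in a product have an index equal to $2$. Arguing as before, we get
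\begin{equation}\label{eq:two}
\Big|\partial_u^2\partial_{u'}^2\,\E\log\av{f\tilde f}-\cov(\Omega_u,\Omega_{u'})\Big|\le\frac{C\se^4}{mR^4},\qquad\text{where }\ \Omega_u(w):=\E\,\partial_u^2\omega .
\end{equation}
Here we used $\E\sz_{22}=\cov(\Omega_u,\Omega_{u'})$, which holds by independence. To identify $\Omega_u$, write
\[
\omega=\vartheta+(f-1-\vartheta)+(f-1)(1/Z-1)+1/Z .
\]
The last term does not depend on $w$. By~\eqref{eq:Z}, we have $\|\partial_u^j(1/Z-1)\|_2\le C\se R^{-j}$ for $j\le2$. Applying Lemma~\ref{lem:kernel}(ii) and~\eqref{eq:size} to the two middle terms yields
\begin{equation}\label{eq:Omega}
\sd\big(\Omega_u-\kappa\,\ell''_{|w|^2}(u)\big)\le\frac{C\se^2}{\sqrt m\,R^2}.
\end{equation}

\paragraph{Conclusion.} For $u\in\R^n$, let $\Psi(u)$ be the expectation over $G$ of $\Lambda$, with $bx$ replaced by $u$. This function is symmetric in its arguments and has bounded derivatives. It is even in each argument, because $G_i$ and $-G_i$ have the same law. Put $\Phi(\tau):=\E\Psi(\sqrt\tau x)$, so that $h=1/(2\sigma^2)-\Phi'/\beta$. By~\eqref{eq:AB},
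\[
\Phi'=n\,\E[\mathcal A_1\partial_1^2\Psi],\qquad
\Phi''=n\,\E[\mathcal B_1\partial_1^4\Psi]+n(n-1)\,\E[\mathcal A_1\mathcal A_2\,\partial_1^2\partial_2^2\Psi].
\]
The subscripts indicate the argument on which an operator acts, and the remaining arguments are $\sqrt\tau x_i$.

Condition on the observations that are not differentiated; their atypical values contribute negligibly. We have $\mathcal A\ell_v''=\sL_\tau$ and $\mathcal B\ell_v^{(4)}=\sL_{\tau\tau}$. Thus~\eqref{eq:one} shows that the two one-observation terms, divided by $\beta$, are $\E\av{\sL_\tau}_1$ and $\E\av{\sL_{\tau\tau}}_1$. By~\eqref{eq:scales}, the respective errors are at most $C\kappa\rho^2R^{-2}\le C\kappa M$ and $C\kappa\rho^2R^{-4}\le C\kappa R^{-2}$.

Applying $\mathcal A$ in both variables to the covariance in~\eqref{eq:two} gives $\var(\mathcal A\Omega)$. By~\eqref{eq:Omega}, the two-observation term divided by $\beta$ is therefore at most
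\[
\E\big(\sqrt\beta\,\sd_2(\sL_\tau)+Ca\big)^2+Ca^2,\qquad\text{where }\ a:=\frac{n\se^2}{\sqrt{\beta m}\,R^2}=\frac{\kappa\rho^2}{\sqrt\gamma\,R^2}\le\frac\kappa R .
\]
This proves both inequalities of the lemma.\qed

\end{document}
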